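# Aggregating Weak Negative Controls: How Many Are Needed, and What an Unknown Graph Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The DANCE algorithm validates triplets of disconnected negative controls and averages the causal effect estimates of their pairs. We ask what aggregation can achieve when every candidate is so weak that no pair gives a consistent estimate. Suppose there are $n$ observations and $p$ candidates of total strength $\mu$, and that each candidate forms an invalid pair with at most $d$ unknown others. We (1) prove that the minimax error for the causal effect is

$$\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac{1+d}{\mu}+\frac{p}{n\mu^2}\Big)\Big\},$$

up to constants and a factor $\log p$ on $d$; (2) attain this rate with an estimator that validates nothing and needs neither $\mu$ nor $d$; and (3) show that DANCE can converge to the naive regression coefficient even when root-$n$ estimation is possible. For bounded $d$, consistent estimation is possible exactly when $\mu\gg\max\{n^{-1/2},p^{1/2}n^{-3/4}\}$.

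## 1 Introduction

Negative controls (NCs) make it possible to correct for unmeasured confounding (Kuroki and Pearl, 2014; Miao et al., 2018). Kummerfeld, Lim and Shi (2022) showed that disconnected NCs can be found from data by tetrad tests. Their DANCE algorithm then averages the estimates from all validated pairs.

Their application suggests a question. The most frequently selected pair gave a confidence interval of about $(-15,9)$, whereas the aggregate gave about $(-1.5,1.1)$. Can a large collection of NCs determine a causal effect when each is nearly useless? If so, how weak may they be, and must the valid pairs be found first?

In this paper we answer these questions by determining the minimax error. Two costs appear beyond the usual cost of weak proxies. The cost of not knowing the NCs' loadings on the confounder is $p/(n^{3/2}\mu^2)$. The cost of not knowing which pairs are valid is $d/(\sqrt n\mu)$, up to a logarithm. These costs add. In particular, a fixed total strength can be spread over any $p=o(n^{3/2})$ candidates, and over no more, without losing consistency.

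Section 2 reviews the model and earlier work. Section 3 states the minimax rate, Section 4 presents an estimator that attains it, and Section 5 analyzes DANCE. Section 6 discusses limitations. Formal proofs are in the appendices.

## 2 Background

### 2.1 Simple Negative Control Models

In a linear Gaussian *simple NC model*, one unmeasured variable $U$ causes the treatment $T$, the outcome $O$ and the candidates $Z=(Z_1,\dots,Z_p)$. Candidates may cause one another, but none is adjacent to $T$ or $O$. Solving the structural equations for $Z$ gives

$$T=aU+\epsilon_T,\qquad O=\Delta T+bU+\epsilon_O,\qquad Z=\lambda U+\epsilon. \tag{1}$$

Here $U\sim N(0,1)$, $\epsilon\sim N(0,\Omega)$, $\epsilon_T$ and $\epsilon_O$ are independent centered Gaussians. Every positive definite $\Omega$ arises from some acyclic model. We observe $n\ge2$ independent copies of $(T,O,Z)$ and wish to estimate $\Delta$.

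A pair $j\ne k$ is *valid* if $Z_j$ and $Z_k$ are independent given $U$, that is, if $\Omega_{jk}=0$. Writing $\sigma$ for covariances, a valid pair with $\lambda_j\lambda_k\neq0$ satisfies

$$\Delta=\frac{\sigma_{TO}\sigma_{jk}-\sigma_{jO}\sigma_{Tk}}{\sigma_{TT}\sigma_{jk}-\sigma_{Tj}\sigma_{Tk}}. \tag{2}$$

The naive coefficient is $\beta=\sigma_{TO}/\sigma_{TT}=\Delta+ab/\sigma_{TT}$.

DANCE accepts a triplet if six Wishart tetrad tests at level $1/n$ all fail to reject. Each test concerns the cross-covariance between two members of the triplet on one side, and the third member with $T$ or $O$ on the other. The sample version of (2) is then averaged over the ordered pairs of all accepted triplets.

### 2.2 Many, Weak, and Invalid Proxies

Xie et al. (2024) extend data-driven selection to several confounders. Rakshit et al. (2025) and Yu et al. (2025) allow invalid proxies, and Deaner (2021) studies many proxies with assigned roles. Wang, Huang, Huang and Zhou (2026) study inference with weak proxies. The closest causal work is Wang, Chan and Ye (2025), who prove consistency and asymptotic normality with many weak proxies. Their moment conditions are known to be valid and number $o(\sqrt n)$. To our knowledge, no earlier work gives the minimax rate or the consistency threshold for (1) with growing $p$, even when all pairs are valid.

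Two related thresholds are known. With many weak instruments, consistency requires total strength $\mu\gg\sqrt p/n$ (Mikusheva and Sun, 2022). The leading principal component detects a factor only when $\mu\gtrsim\sqrt{p/n}$ (Baik et al., 2005). Our threshold $p^{1/2}n^{-3/4}$ is their geometric mean. An error term of order $p/n^{3/2}$ also occurs in the estimators of explained variance of Kong and Valiant (2018). Our statistic is related to their third-order moment estimator.

## 3 The Limits of Aggregation

### 3.1 Definitions and Assumptions

Fix $K\ge3$. Throughout, $c$ and $C$ denote positive constants that depend only on $K$.

**Assumption 1 (Bounded coefficients).** The numbers $|a|$, $\operatorname{Var}\epsilon_T$ and $\operatorname{Var}\epsilon_O$ lie in $[1/K,K]$, and $|b|,|\Delta|\le K$. Also $\Omega\succeq I/K$, and $\sum_k|\Omega_{jk}|\le K$ for all $j$.

**Assumption 2 (Few invalid pairs).** Each candidate forms an invalid pair with at most $d$ others. The valid ordered pairs satisfy $\sum\lambda_j^2\lambda_k^2\ge\|\lambda\|^4/2$.

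**Assumption 3 (Weak controls).** Every $\lambda_j^2$ is at most $K/\sqrt n$, and $\|\lambda\|^2\ge\mu$.

Under Assumption 3, the covariance of a valid pair is at most of the order of its sampling error. Loadings may have either sign or be zero. Faithfulness is not assumed.

**Definition 1.** Let $\mathcal M$ be the class of models (1) that satisfy Assumptions 1–3. Define

$$R=\inf_{\widehat\Delta}\sup_{\mathcal M}E|\widehat\Delta-\Delta|,\qquad r(d)=\frac1{\sqrt n}\Big(1+\frac{1+d}{\mu}+\frac p{n\mu^2}\Big).$$

### 3.2 The Minimax Rate

**Theorem 1.** *Let $0\le d\le\sqrt n$, $p\ge2d+2$ and $0<\mu\le p/\sqrt n$. Then*

$$c\min\{1,r(d/\log p)\}\le R\le C\min\{1,r(d)\}.$$

*If the estimator is told which pairs are valid, the minimax risk is of order $\min\{1,r(0)\}$.*

The two bounds agree up to constants whenever $d\lesssim1+\mu+p/(n\mu)$. In that range, not knowing the graph does not change the rate. When $d/\log p$ is much larger than this, no validation test can recover the accuracy available with a known graph.

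**Corollary 1.** *In the setting of Theorem 1, let $n\to\infty$ with $d$ bounded. Then $R\to0$ if and only if $\mu\gg\max\{n^{-1/2},p^{1/2}n^{-3/4}\}$. Moreover, $R=O(n^{-1/2})$ if and only if $\mu\gtrsim\max\{1,\sqrt{p/n}\}$.*

Thus the average strength $\mu/p$ needed for consistency falls like $1/p$ until $p$ reaches $\sqrt n$. After that it falls like $1/\sqrt p$.

The rate can be understood as follows. Weighting the candidates by their estimated covariances with $T$ produces one composite proxy, whose signal-to-noise ratio is of order $\mu_*=\mu^2/(\mu+p/n)$. Its noise variance can be estimated to relative accuracy $n^{-1/2}$, which gives error $n^{-1/2}(1+1/\mu_*)=r(0)$. In addition, entries of $\Omega$ of size $n^{-1/2}$ cannot be located, and $d$ of them per row can imitate part of the confounder. Appendix B proves the lower bound for all estimators.

## 4 The Bounded Aggregation Algorithm

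Let $s_0=\sigma_{TT}/a^2$ and $\rho=\operatorname{Cov}(U,O)/\operatorname{Cov}(U,T)=\Delta+b/a$. Direct calculation gives

$$\Delta=\frac{s_0\beta-\rho}{s_0-1},\qquad \sigma_{jk}-s_0\frac{\sigma_{Tj}\sigma_{Tk}}{\sigma_{TT}}=0\quad\text{for valid pairs}. \tag{3}$$

We aggregate the second equation over pairs before solving it. The weights come from a separate half of the sample, as in Angrist and Krueger (1995). A bounded score, as in Huber (1964), limits the influence of invalid pairs. Bold letters denote data vectors.

> **Algorithm 1: Bounded Aggregation**
>
> **Data:** Two disjoint subsamples of size $m=\lfloor n/2\rfloor$, the first marked by primes, and the interval $J=[1+K^{-3}/2,\ 2+K^3]$.
>
> **Result:** An estimate $\widehat\Delta$.
>
> 1. Set $w_j=\langle\mathbf T',\mathbf Z_j'\rangle/\|\mathbf T'\|$.
> 2. For $s\in J$, set
> $$X_{jk}(s)=\frac1{\sqrt m}\Big(\langle\mathbf Z_j,\mathbf Z_k\rangle-s\frac{\langle\mathbf T,\mathbf Z_j\rangle\langle\mathbf T,\mathbf Z_k\rangle}{\|\mathbf T\|^2}\Big),\qquad F(s)=\sum_{j\ne k}w_jw_k\tanh X_{jk}(s).$$
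> 3. Set $\widehat s=\min J+\operatorname{length}\{s\in J:F(s)>0\}$.
> 4. Set $\widehat\beta=\langle\mathbf T,\mathbf O\rangle/\|\mathbf T\|^2$ and $\widehat\rho=\sum_jw_j\langle\mathbf O,\mathbf Z_j\rangle\big/\sum_jw_j\langle\mathbf T,\mathbf Z_j\rangle$.
> 5. Return $(\widehat s\widehat\beta-\widehat\rho)/(\widehat s-1)$, truncated to $[-K,K]$.

Step 3 locates the sign change of $F$ without requiring monotonicity.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 satisfies $E|\widehat\Delta-\Delta|\le C\min\{1,r(d)\}$. If $F$ is summed over valid pairs only, the same holds with $r(0)$.*

The proof is in Appendix A. It also shows that $\widehat\rho$ is consistent once $\mu\gg\sqrt p/n$. By (3), the bias $\beta-\Delta$ has the sign of $\rho-\beta$. Hence, when $\sqrt p/n\ll\mu\lesssim\sqrt p/n^{3/4}$, the NCs reveal the presence and direction of a fixed confounding bias, yet no estimator removes it uniformly over $\mathcal M$.

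## 5 DANCE with Weak Negative Controls

**Theorem 3.** *Let $n\to\infty$ along models satisfying Assumptions 1 and 2, with $(d+1)/p\to0$. Then the fraction of triplets that DANCE accepts tends to one in probability, and*

$$\widehat\Delta_{\rm DANCE}=\beta+O_P\Big(\big(\sqrt n\max_j\lambda_j^2+n^{-1/2}\big)\log p\Big).$$

The reason is that noise dominates the denominator of (2), which pulls almost every pairwise estimate to the naive coefficient. Averaging cannot undo this. The proof is in Appendix C.

For example, take $\lambda_j=\pm p^{-1/2}$, bounded $d$, and a fixed law of $(U,T,O)$ with $b\ne0$. Algorithm 1 has error $O(n^{-1/2})$ for $p=n$ and $O(n^{-1/4})$ for $p=n^{5/4}$. In both cases DANCE converges to $\beta\neq\Delta$.

## 6 Discussion

Many weak NCs can determine a causal effect, including when they outnumber the observations and the graph among them is unknown. The way they are aggregated matters: averaging pairwise estimates can lose consistency where pooling pairwise equations is optimal.

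The results have limitations. A factor $\log p$ remains between the bounds on the term containing $d$. The lower bound for that term uses sparse matrices $\Omega$ that need not be faithful to a directed acyclic graph. We assume one confounder, Gaussian errors, and no edge between a candidate and $T$ or $O$. Constants were not optimized, and we report no numerical experiments. Sharp constants, confidence intervals and several confounders are natural next problems.

# Supplementary Material

## A Technical Lemmas and Proof of Theorem 2

Since $r(d)$ decreases in $\mu$, we may take $\mu=\|\lambda\|^2$. Put

$$D=p+(1+d)n\mu+n\mu^2=n^{3/2}\mu^2r(d).$$

Let $\mathcal F$ be generated by all values of $(U,T,O)$. Define

$$\alpha=\frac{\langle\mathbf T',\mathbf U'\rangle}{\|\mathbf T'\|},\qquad s_*=\frac{\|\mathbf U\|^2\|\mathbf T\|^2}{\langle\mathbf U,\mathbf T\rangle^2}.$$

Let $G$ be the event that, in both subsamples, the second moments of $(U,T,O)$ are within a sufficiently small constant of their expectations. Then $P(G^c)\le C/n$. On $G$, the quantities $\alpha^2$, $\|\mathbf U\|^2$ and $\|\mathbf T\|^2$ are of order $n$, and $s_*\in J$.

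In Lemmas 1 and 2 we fix $s\in J$ and work conditionally on $\mathcal F$, on $G$. Then $w=\alpha\lambda+\eta$ with $\eta\sim N(0,\Omega)$. The vectors $\xi_j=(\eta_j,\boldsymbol\epsilon_j)\in\mathbb R^{m+1}$ are jointly Gaussian with $\operatorname{Cov}(\xi_j,\xi_k)=\Omega_{jk}I$.

We use two standard facts. The Gaussian Poincaré inequality gives $\operatorname{Var}f(\xi)\le K\,E\|\nabla f\|^2$. Gebelein's inequality bounds the correlation between functions of $\xi_k$ and $\xi_l$ by $|\Omega_{kl}|/\sqrt{\Omega_{kk}\Omega_{ll}}$. With Assumption 1, it gives, for vector-valued $f_k(\xi_k)$,

$$E\Big\|\sum_k(f_k-Ef_k)\Big\|^2\le K^2\sum_kE\|f_k-Ef_k\|^2. \tag{4}$$

Write $\psi=\tanh$, and split $F=F_{\rm v}+F_{\rm i}$ into its sums over valid and invalid pairs.

**Lemma 1.** *We have $EF_{\rm v}(s)=H(s)(s_*-s)+O(n\mu^2)$ with $H(s)\ge cn^{3/2}\mu^2$. Moreover, $\operatorname{Var}F_{\rm v}(s)\le C(p+n\mu+n\mu^2)^2$.*

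*Proof.* Let $M=I-s\mathbf T\mathbf T^\top/\|\mathbf T\|^2$, so that $\|M\|\le C$ and $X_{jk}=\mathbf Z_j^\top M\mathbf Z_k/\sqrt m$. Put

$$q=\frac{\mathbf U^\top M\mathbf U}{\sqrt m}=\frac{\|\mathbf U\|^2}{s_*\sqrt m}(s_*-s).$$

*Mean.* For a valid pair, $X_{jk}=\lambda_j\lambda_kq+N(\lambda_j,\lambda_k)$, where

$$N(y,z)=m^{-1/2}\big(y\,\mathbf U^\top M\boldsymbol\epsilon_k+z\,\mathbf U^\top M\boldsymbol\epsilon_j+\boldsymbol\epsilon_j^\top M\boldsymbol\epsilon_k\big).$$

The function $E\psi(N(y,z))$ vanishes on both axes, because $\psi$ is odd and $\boldsymbol\epsilon_j,\boldsymbol\epsilon_k$ are independent and symmetric. Its mixed derivative is bounded by $C$. Hence it is $O(|yz|)$.

Assumption 3 gives $|\lambda_j\lambda_kq|\le C$ and $EN(\lambda_j,\lambda_k)^2\le C$. Therefore

$$\theta_{jk}=E\int_0^1\psi'\big(N(\lambda_j,\lambda_k)+t\lambda_j\lambda_kq\big)\,dt\ge c,\qquad E\psi(X_{jk})=\lambda_j\lambda_k\big(q\theta_{jk}+O(1)\big).$$

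The weights are independent of $X_{jk}$, and $Ew_jw_k=\alpha^2\lambda_j\lambda_k$. Summing and using Assumption 2 proves the first claim.

*Variance.* Put $t_j=1+n\lambda_j^2$, so that $Ew_j^2\le Ct_j$ and $\sum_jt_j=p+n\mu$. The gradient of $F_{\rm v}$ in $\xi_j$ is $2\sum_kf_k$, where $k$ ranges over the valid partners of $j$ and

$$f_k=\big(w_k\psi(X_{jk}),\ w_jw_k\psi'(X_{jk})M\mathbf Z_k/\sqrt m\big).$$

The vectors $\xi_k$ of these partners are jointly independent of $\xi_j$. Let $E_j$ denote expectation given $\xi_j$.

Given $\xi_j$, the variable $X_{jk}$ is normal with mean $u=\lambda_k\mathbf Z_j^\top M\mathbf U/\sqrt m$ and variance at most $C\|\mathbf Z_j\|^2/m$. We have $Eu^2\le C\lambda_k^2t_j$ and $|u|\le C|\lambda_k|\|\mathbf Z_j\|$. Since $\psi$ and $\psi''$ are odd and Lipschitz, both $|E_j\psi(X_{jk})|$ and $|E_j\psi''(X_{jk})|$ are at most $C|u|$. Gaussian integration by parts gives

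$$\frac{E_j[\psi'(X_{jk})M\mathbf Z_k]}{\sqrt m}=\frac{\lambda_kM\mathbf U}{\sqrt m}E_j\psi'(X_{jk})+\frac{\Omega_{kk}M^2\mathbf Z_j}{m}E_j\psi''(X_{jk}).$$

The norm of this vector is at most $C|\lambda_k|(1+\|\mathbf Z_j\|^2/m)$. Since $Ew_k=\alpha\lambda_k$, it follows that $E\|E_jf_k\|^2\le Cn\lambda_k^4t_j$.

The first coordinate of $f_k$ has expected conditional variance at most $Ct_k+CEu^2$. The remaining coordinates have total second moment at most $Ct_jt_k$. Thus $E\|f_k-E_jf_k\|^2\le Ct_jt_k$.

Apply Minkowski's inequality to the conditional means, and apply (4) conditionally to the remainders. This gives

$$E\Big\|\sum_kf_k\Big\|^2\le Ct_j(n\mu^2+p+n\mu).$$

Summing over $j$ in the Poincaré inequality completes the proof. ∎

**Lemma 2.** *We have $EF_{\rm i}(s)^2\le C(p+dn\mu)^2$.*

*Proof.* Write $F_{\rm i}=w^\top\Psi w$, where $\Psi_{jk}=\psi(X_{jk})$ on invalid pairs and is zero elsewhere. The symmetric matrix $\Psi$ is independent of $w$, with $\|\Psi\|\le d$ and $\|\Psi\|_F^2\le pd$.

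Given $\Psi$, the mean of $F_{\rm i}$ is $\alpha^2\lambda^\top\Psi\lambda+\operatorname{tr}(\Psi\Omega)=O(dn\mu+p)$, by the row sum bound on $\Omega$. Its variance is

$$4\alpha^2\lambda^\top\Psi\Omega\Psi\lambda+2\operatorname{tr}\{(\Psi\Omega)^2\}\le C(d^2n\mu+pd).$$

We may assume $d\le p$, so this is at most $C(p+dn\mu)^2$. ∎

**Lemma 3.** *Unconditionally, $E\min\{|\widehat\rho-\rho|,1\}\le C\{n^{-1/2}+\sqrt{p+n\mu}/(n\mu)\}\le Cr(0)$.*

*Proof.* Given $\mathcal F$, the variable $w^\top\lambda$ has mean $\alpha\mu$ and variance at most $K\mu$. On $G$, therefore, $|w^\top\lambda|\ge|\alpha|\mu/2$ except with probability at most $\min\{1,C/(n\mu)\}\le C/\sqrt{n\mu}$.

On this event, $\sum_jw_j\mathbf Z_j/(w^\top\lambda)=\mathbf U+\mathbf e$. Given $\mathcal F$ and $w$, the vector $\mathbf e$ is centered isotropic Gaussian with variance at most $C\|w\|^2/(n\mu^2)$. Hence $\langle\mathbf T,\mathbf e\rangle/m$ and $\langle\mathbf O,\mathbf e\rangle/m$ have expected absolute values at most $C\sqrt{p+n\mu}/(n\mu)$ there.

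The moments $\langle\mathbf T,\mathbf U\rangle/m$ and $\langle\mathbf O,\mathbf U\rangle/m$ have mean absolute error $O(n^{-1/2})$. Since $|a|\ge1/K$, taking the ratio proves the first inequality. The second follows from $\sqrt x\le1+x$ with $x=1/\mu+p/(n\mu^2)$. ∎

**Proof of Theorem 2.** By Lemmas 1 and 2, on $G$ the remainder $F(s)-H(s)(s_*-s)$ has conditional second moment at most $CD^2$. By Chebyshev's inequality,

$$P\big((s_*-s)F(s)\le0\mid\mathcal F\big)\le\min\{1,\ Cr(d)^2/(s-s_*)^2\}.$$

The error $|\widehat s-s_*|$ is at most the length of $\{s\in J:(s_*-s)F(s)\le0\}$. Integrating over $s$ gives $E(|\widehat s-s_*|\mid\mathcal F)\le Cr(d)$ on $G$.

On $G$, both $s_*-s_0$ and $\widehat\beta-\beta$ are Lipschitz functions of sample moment errors, so their expected absolute values there are $O(n^{-1/2})$. The first formula in (3) is Lipschitz in a neighborhood of $(s_0,\beta,\rho)$ of fixed size, and $|\widehat\Delta-\Delta|\le2K$ always. Together with Lemma 3, this proves the first claim. For the second claim, omit Lemma 2. ∎

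## B Technical Lemmas and Proof of Theorem 1

### B.1 A Family of Models

Let $T$ and $O$ be independent standard normals, and put $S=(T+O)/\sqrt2$. For $v\in[1,2]$ and $\gamma\in\mathbb R^p$, take an independent $\zeta\sim N(0,v)$ and set

$$U=\frac{S+\zeta}{\sqrt{1+v}},\qquad Z=\gamma(S+\zeta)+\epsilon.$$

This is model (1) with

$$\lambda=\sqrt{1+v}\,\gamma,\qquad a^2=\frac1{2+2v},\qquad \Delta=-\frac1{1+2v},\qquad b=a(1-\Delta).$$

The error variances are $1-a^2$ and $2v/(1+2v)$, so the scalar bounds of Assumption 1 hold. The law of $(T,O)$ does not depend on $v$.

Call $\delta\in(0,1]$ *undetectable* if there are two priors, one with $v=1$ and one with $v=1+\delta$, such that each gives $\mathcal M$ probability at least $0.9$ and the resulting data laws are within total variation distance $1/2$.

If $\delta$ is undetectable, then $R\ge c\delta$. Indeed, the two effects differ by at least $2\delta/25$. Any estimator errs by at least $\delta/25$ with probability at least $1/4$ under one of the priors. It therefore does so with probability at least $0.15$ at some model in $\mathcal M$.

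We will use the following bound for $\ell$-dimensional Gaussians:

$$\operatorname{KL}\{N(0,xI_\ell),N(0,yI_\ell)\}\le\ell(x-y)^2/(2xy). \tag{5}$$

**Lemma 4.** $R\ge c\min\{1,n^{-1/2}(1+1/\mu)\}$.

*Proof.* Take $\Omega=I$ and $\gamma_j=\sqrt{\mu/(2p)}$. These models belong to $\mathcal M$ for all $v\in[1,2]$. The residual $Z-\gamma S$ is independent of $(T,O)$ and has law $N(0,I+v\gamma\gamma^\top)$. Only its variance along $\gamma$ depends on $v$. By (5), the divergence between the two samples is at most $n\delta^2\mu^2/(1+\mu)^2$. Pinsker's inequality gives the claim. ∎

### B.2 The Cost of Unknown Loadings

We first record a stopped form of Pinsker's inequality.

**Lemma 5.** *Let $P,P'$ be laws of a finite random sequence. Let $I_k$ be the KL divergence between their conditional laws of the $k$th term given the past. If $P(\sum_kI_k>x)\le y$, then $\operatorname{TV}(P,P')\le y+\sqrt{x/2}$.*

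*Proof.* Let $P''$ use the conditional law of $P'$ at step $k$ if $\sum_{l\le k}I_l\le x$, and that of $P$ otherwise. The chain rule gives $\operatorname{KL}(P,P'')\le x$. The laws $P''$ and $P'$ agree on $A=\{\sum_kI_k\le x\}$. For any event $B$, Pinsker's inequality gives

$$P(B)\le y+P(B\cap A)\le y+\sqrt{x/2}+P'(B).\qquad∎$$

**Lemma 6.** $R\ge c\min\{1,p/(n^{3/2}\mu^2)\}$.

The proof reads the data by the bidiagonalization of Golub and Kahan (1965), which Bloemendal and Virág (2013) used for spiked matrices. Here it starts from the observed vector $\mathbf S$. We also reveal the standardized innovations of the hidden coordinates, which makes the likelihood explicit.

*Proof.* Put $Q=p/\mu$, $N=\min\{n,p\}$ and $\kappa=\sqrt{np}/Q$, so that $\kappa^2=n\mu^2/p$. We may assume

$$\kappa\sqrt{n/N}=\max\{\kappa,n\mu/p\}\le c_0,\qquad p\ge p_0, \tag{6}$$

for a small absolute constant $c_0$ and a large one $p_0$. If the first condition fails, then $p/(n\mu^2)\le C(1+1/\mu)$. If only the second fails, then $1/(\sqrt n\mu)\ge1/p_0$. In both cases Lemma 4 suffices.

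Take $\Omega=I$ and $\gamma\sim N(0,I/Q)$. For large $p_0$, with probability at least $0.9$,

$$\|\lambda\|^2\ge\mu,\qquad \max_j\lambda_j^2\le\frac{9\mu\log p}p=\frac{9\kappa\log p}{\sqrt{np}}\le\min\{n^{-1/2},\mu/2\}.$$

The model then belongs to $\mathcal M$.

*Step 1: an explicit likelihood.* The $n\times p$ data matrix is $\mathbf Z=\mathbf V\gamma^\top+\mathbf E$, where $\mathbf V=\mathbf S+\boldsymbol\zeta$. First reveal $\mathbf T$, $\mathbf O$ and the standard normal variable $g_0=\langle\boldsymbol\zeta,\mathbf S\rangle/(\sqrt v\|\mathbf S\|)$.

Before an odd step $k$, we have a known unit vector $u\in\mathbb R^n$ and known subspaces $\mathcal L\perp u$ and $\mathcal R\subset\mathbb R^p$. The unread part of $\mathbf Z$ is its block on $(\mathbb Ru\oplus\mathcal L)\times\mathcal R$. For fixed $v$, given everything revealed:

- The number $y_{k-1}=\langle\mathbf V,u\rangle$ is determined.
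- The projections $\mathbf V_{\mathcal L}$ and $\gamma_{\mathcal R}$ are centered isotropic Gaussians with precisions $\pi_{k-1}$ and $\pi_{k-2}$.
- The unread block of $\mathbf E$ is standard Gaussian, and it and the two projections are mutually independent.

This holds for $k=1$ with $u=\mathbf S/\|\mathbf S\|$, $\mathcal L=u^\perp$, $\mathcal R=\mathbb R^p$, $y_0=\|\mathbf S\|+\sqrt vg_0$, $\pi_0=1/v$ and $\pi_{-1}=Q$.

At step $k$, reveal the projection $W_k$ of $\mathbf Z^\top u$ onto $\mathcal R$. It equals $y_{k-1}\gamma_{\mathcal R}$ plus standard noise. It is therefore centered isotropic Gaussian with variance $\sigma_k^2=\pi_k/\pi_{k-2}$, where $\pi_k=\pi_{k-2}+y_{k-1}^2$.

Given $W_k$, the vector $\gamma_{\mathcal R}$ is Gaussian with mean $y_{k-1}W_k/\pi_k$ and precision $\pi_k$. With $u'=W_k/\|W_k\|$, we can write

$$y_k=\langle\gamma,u'\rangle=\|W_k\|y_{k-1}/\pi_k+g_k/\sqrt{\pi_k},$$

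where $g_k$ is standard normal and independent of the past. Reveal $g_k$. The three properties now hold with rows and columns exchanged, and with $(u',\mathcal R\cap u'^\perp,\mathcal L)$ in place of $(u,\mathcal L,\mathcal R)$. Even steps proceed symmetrically.

After at most $2N$ steps the unread block is empty. The data are a function of the revealed sequence, and this function does not involve $v$. It therefore suffices to compare the laws $P_v$ of the revealed sequence.

Put $z_k=y_k\sqrt{\pi_k}$ and $Q_k=\pi_k\pi_{k-1}$. Then $Q_0=Q/v$, $z_0=\|\mathbf S\|/\sqrt v+g_0$, and

$$Q_k=Q_{k-1}+z_{k-1}^2,\qquad \sigma_k^2=\frac{Q_k}{Q_{k-1}},\qquad z_k=\frac{\|W_k\|}{\sqrt{Q_k}}z_{k-1}+g_k. \tag{7}$$

For a fixed revealed sequence, (7) defines functions of $v$. The conditional laws under $P_v$ depend on $v$ only through $\sigma_k^2(v)$. Note that $Q_k\ge Q/2$.

*Step 2: the recursion contracts.* Let $n_k=p$ for odd $k$ and $n_k=n$ for even $k$, so that $W_k$ has dimension at most $n_k$. Rescale by setting

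$$x_k=n_{k+1}^{1/4}z_k/\sqrt Q,\qquad e_k=n_{k+1}^{1/4}g_k/\sqrt Q.$$

For $k\ge1$ we have $x_k=h_kx_{k-1}+e_k$, where $h_k=\|W_k\|Q_k^{-1/2}(n_{k+1}/n_k)^{1/4}$.

With $P_1$-probability at least $3/4$,

$$\|\mathbf S\|\le C\sqrt n,\quad |g_0|\le C,\quad \sum_{k\ge1}e_k^4\le C\kappa^2,\quad \|W_k\|^2\le Cn_k\sigma_k^2(1)\ \text{ for all }k. \tag{8}$$

The third bound follows from $E\sum_{k\ge1} e_k^4\le6\kappa^2$. The fourth follows from Chebyshev's inequality for chi-squared variables and a union bound over at most $2N$ steps. The constants here do not depend on $c_0$.

Fix a sequence satisfying (8), and put $A=n^{1/4}\sqrt\kappa$. Then $|x_0|\le CA$ and $\|e\|_2\le(2N)^{1/4}\|e\|_4\le CA$. By (6), $A^2/\sqrt N\le c_0$.

At $v=1$, (7) and (8) give $h_k\le C\sqrt\kappa\le1/2$, and hence $\|x\|_2\le CA$. It follows that $\sigma_k^2(1)\le1+2\|x\|_2^2/\sqrt N\le2$, so $\|W_k\|^2\le Cn_k$. Consequently, for every $v\in[1,2]$,

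$$h_k\le C\sqrt\kappa\le1/2,\qquad \|x\|_2\le CA.$$

*Step 3: dependence on $v$.* Let a dot denote differentiation in $v$, and put $\Gamma=\max_k|\dot Q_k|/Q_k$. We have $|\dot x_0|\le CA$ and

$$\dot x_k=h_k\big(\dot x_{k-1}-x_{k-1}\dot Q_k/(2Q_k)\big).$$

Thus $\|\dot x\|_2\le CA(1+\Gamma)$. Differentiating $Q_k=Q/v+\sum_{l<k}z_l^2$ gives

$$\Gamma\le1+4\|x\|_2\|\dot x\|_2/\sqrt N\le1+Cc_0(1+\Gamma).$$

For small $c_0$, this yields $\Gamma\le3$ and $\|\dot x\|_2\le CA$. Applying both recursions once more, and using $\|\cdot\|_4\le\|\cdot\|_2$, we obtain

$$\sum_{k\ge1}(x_k^4+\dot x_k^4)\le C(\kappa^2A^4+\kappa^2)=C(n\kappa^4+\kappa^2).$$

For $k\ge1$, the identity $\sigma_{k+1}^2=1+z_k^2/Q_k$ gives $n_{k+1}(\partial_v\sigma_{k+1}^2)^2\le C(x_k^4+\dot x_k^4)$. For the first step, $\sigma_1^2=1+(\|\mathbf S\|+\sqrt vg_0)^2/Q$, so $p(\partial_v\sigma_1^2)^2\le C\kappa^2$. Therefore

$$\sup_{v\in[1,2]}\sum_kn_k(\partial_v\sigma_k^2)^2\le C(1+n\kappa^4).$$

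All variances are at least one. By (5) and the Cauchy–Schwarz inequality, the conditional divergences between $P_1$ and $P_{1+\delta}$ sum to at most $C\delta^2(1+n\kappa^4)$ on (8). Lemma 5 now shows that $\delta=c\min\{1,1/(\sqrt n\kappa^2)\}$ is undetectable. ∎

### B.3 The Cost of an Unknown Graph

**Lemma 7.** $R\ge c\min\{1,d/(\sqrt n\mu\log p)\}$.

We use moment-matching priors (Lepski et al., 1999). The problem resembles estimation of the null mean in a sparse sequence model (Kotekal and Gao, 2024). Since sample covariances are dependent, we exchange the priors one matrix entry at a time.

*Proof.* By Lemma 4 we may assume $d\ge\log p$, so $p\ge4$. Take $\gamma_j=\sqrt{\mu/(2p)}$ and put

$$\theta=\frac1{16\sqrt n},\qquad \omega=\frac{e^{-10}d}{p},\qquad L=\lceil4\log_2p\rceil,\qquad h=\min\Big\{\frac{\omega\theta}{2L},\frac\mu{2p}\Big\}.$$

*The priors.* Bernstein's inequality states that a polynomial $f$ of degree at most $L$ satisfies $|f'(x)|\le L(\theta^2-x^2)^{-1/2}\sup_{[-\theta,\theta]}|f|$ for $|x|<\theta$. Hence the functional $f\mapsto f(h)-f(0)$ has norm at most $\omega$ on these polynomials.

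By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\nu_+-\nu_-$ on $[-\theta,\theta]$ of total variation at most $\omega$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have equal mass.

Let $\Pi_0$ be proportional to a unit mass at $0$ plus $\nu_+$. Let $\Pi_1$ be proportional to a unit mass at $h$ plus $\nu_-$. These probability laws have the same first $L$ moments. Call a draw from the component $\nu_\pm$ *exceptional*.

Let $\Theta$ be symmetric with zero diagonal and independent entries above the diagonal. Put $\delta=2ph/\mu\le1$.

- Under the first prior, the entries have law $\Pi_0$, $v=1$, and $\Omega=I+\Theta$.
- Under the second, they have law $\Pi_1$, $v=1+\delta$, and $\Omega=I+\Theta-h\mathbf 1\mathbf 1^\top$.

In both cases $Z-\gamma S$ has covariance $I+\gamma\gamma^\top+\Theta$. If this matrix is not positive definite, assign the residuals an arbitrary fixed law.

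Suppose each entry has one of the laws $\Pi_0,\Pi_1$. The probability that some row has at least $d$ exceptional entries is at most $p(ep\omega/d)^d\le p^{-8}$. Otherwise the absolute row sums of $\Theta$ are at most $d\theta+ph\le1/8$. Under either prior, only exceptional entries give invalid pairs. Since the loadings are equal and $p\ge2d+2$, both priors give $\mathcal M$ probability at least $0.9$.

*The distance.* Replace $\Pi_0$ by $\Pi_1$ one entry at a time, conditioning at each step on all other entries. Except with probability $p^{-8}$, the covariance is $B+tE$. Here $B\succeq I/2$, $t$ is the entry being replaced, and $E$ has ones in its two positions and zeros elsewhere.

After a linear transformation that does not depend on $t$, the sample consists of $2n$ independent variables $N(0,1+tc_i)$ with $|c_i|\le2$, and independent variables whose law is free of $t$. For complex $|z|\le1/2$, the analytic continuation of the $N(0,1+z)$ density has $L^1$ norm

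$$\{|1+z|/\operatorname{Re}(1+z)\}^{1/2}\le e^{|z|^2}.$$

The sample density therefore has $L^1$ norm at most $e^{8n|t|^2}\le2$ for complex $|t|\le2\theta$. By Cauchy's formula, its $l$th Taylor coefficient has $L^1$ norm at most $2(2\theta)^{-l}$.

The terms with $l\le L$ cancel between the two mixtures. One replacement thus changes the law by at most $2^{1-L}+p^{-8}$ in total variation. Summing over fewer than $p^2/2$ entries gives less than $1/2$. Hence $\delta$ is undetectable, and it has the stated order. ∎

**Proof of Theorem 1.** Theorem 2 gives both upper bounds. Lemmas 4, 6 and 7 give the lower bound on $R$. Lemmas 4 and 6 use only $\Omega=I$, so they also apply when the valid pairs are known. ∎

## C Proof of Theorem 3

Centering a Gaussian sample is equivalent, by an orthogonal transformation, to losing one observation. We therefore ignore it.

*Almost all triplets are accepted.* The fraction of triplets containing an invalid pair is at most $3d/(p-1)\to0$. Consider one tetrad test for any other triplet. Let $r_1\ge r_2$ be the sample canonical correlations between its two pairs of variables. The squared Wishart statistic equals

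$$\frac{(n-2)r_1^2r_2^2}{(n+1)/(n-1)-(1-r_1^2)(1-r_2^2)}\le(n-2)r_2^2.$$

The population cross-covariance has rank at most one, so some nonzero combination of the first pair is independent of the second pair. The squared sample multiple correlation of this combination with the second pair is at least $r_2^2$, and has mean at most $2/(n-1)$. The squared statistic thus has mean at most $2$, while its critical value tends to infinity.

By Markov's inequality, the accepted fraction tends to one in probability. When it is at least $1/2$, each ordered pair has weight at most $2/\{p(p-1)\}$ in the DANCE average.

*The pairwise estimates are close to the naive one.* Use the full sample, and let $\mathbf Z_j^\perp$ be the residual of $\mathbf Z_j$ on $\mathbf T$. From (2),

$$\widehat\Delta_{jk}-\widehat\beta=-\frac{\langle\mathbf T,\mathbf Z_k\rangle}{\|\mathbf T\|^2}\cdot\frac{\langle\mathbf Z_j^\perp,\mathbf O\rangle}{\langle\mathbf Z_j^\perp,\mathbf Z_k\rangle}.$$

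Condition on $\mathcal F$, on the full-sample analogue of $G$. Given also $\mathbf Z_j$ and $\langle\mathbf T,\mathbf Z_k\rangle$, the last denominator is normal with variance at least $\|\mathbf Z_j^\perp\|^2/K$. This holds for valid and invalid pairs alike. Bounding its density gives

$$P(|\widehat\Delta_{jk}-\widehat\beta|>t)\le\frac Ct\,E\,\frac{|\langle\mathbf T,\mathbf Z_k\rangle|\,|\langle\mathbf Z_j^\perp,\mathbf O\rangle|}{\|\mathbf T\|^2\,\|\mathbf Z_j^\perp\|}\le\frac{Ce_n}t,$$

where $e_n=\sqrt n\max_j\lambda_j^2+n^{-1/2}$. The last step is Hölder's inequality. Each inner product has $L^3$ norm at most $C(n\max_j|\lambda_j|+\sqrt n)$, and $\|\mathbf Z_j^\perp\|^{-1}$ has $L^3$ norm at most $C/\sqrt n$.

With probability $1-O(1/p)$, no difference exceeds $p^3e_n$. Truncated at that level, each has mean at most $Ce_n\log p$. The bound on the weights now gives $\widehat\Delta_{\rm DANCE}-\widehat\beta=O_P(e_n\log p)$. Finally, $\widehat\beta-\beta=O_P(n^{-1/2})$. ∎
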